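# On the Critical Discount Factor in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

We ask for which discount factors an optimal process, in the catching-up sense, exists in the one-good stochastic growth model with time-dependent concave utility and time-dependent, possibly non-concave, production. If at least one shock has an atomless distribution, there is a critical discount factor, possibly zero or infinite, below which an optimum exists and above which none does. No restriction on growth rates is needed. We characterize the environments in which every economy has such a threshold; in each of the others there is an economy in which heavier discounting destroys existence. With concave production there is a threshold in every environment. Finally, under bounded relative risk aversion, a bound on returns to scale and a restriction on one-period changes, we compute the threshold from the pure accumulation process.

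## 1. Introduction

This paper is concerned with the location of the boundary between existence and non-existence of optimal processes in the aggregative stochastic growth model. Mitra and Nyarko (1991) study this model with arbitrary shocks, changing tastes and a changing non-convex technology. They prove existence under a summability hypothesis, their Condition E, and show by example that existence can fail without it. We ask what happens beyond the reach of that condition.

The classical answer is that there is a *critical discount factor*: an optimum exists if the planner is more impatient than this, and does not exist if the planner is more patient. Results of this kind were obtained for deterministic concave economies with a fixed technology or steady technical progress by Koopmans (1965), Mirrlees (1967) and Brock and Gale (1969); see also Koopmans (1967). They rest on finding the asymptotic growth path. A general non-stationary economy has no such path, and it is not clear that it has a threshold at all.

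We establish three things.

First, call an environment *diffuse* if no infinite history has all its initial segments of positive probability. One continuously distributed shock, at any date, is enough. In a diffuse environment every economy of the Mitra–Nyarko class has a critical discount factor (Theorem 3.1). The same is true in any environment if production is concave, and it is true in compact convex models with many goods (Theorem 3.3).

Second, diffuseness is necessary. In every other environment, including the deterministic one, there is an economy that has an optimum for discount factors up to 0.5, none between 0.5 and 0.9, and an optimum again from 0.9 on (Theorem 3.2).

Third, we compute the threshold under three regularity assumptions, which allow non-concave production and require neither stationarity nor a Markov structure. It is the radius of convergence of

$$\sum_t \delta^t\,E[k_tu_t'(k_t)],$$

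where $k_t$ is the stock obtained by never consuming (Theorem 4.1). For these economies Condition E is necessary as well as sufficient, except possibly at one discount factor.

Apart from the papers already named, the closest work is that of Mitra (1979), on existence with variable discount rates, and Mitra and Zilcha (1981), who characterize optimal programs when technology and tastes change. Both treat deterministic convex models. Work on non-convex models, such as Mitra and Ray (1984) and Nishimura, Rudnicki and Stachurski (2006), generally proceeds under assumptions that make discounted utility converge. The spectral radius condition of Stachurski and Zhang (2021) plays that role for Markov dynamic programs with random discounting. We know of no earlier threshold theorem that is free of assumptions on long-run growth.

The difficulty is one of uniformity. Optimality bounds the cumulative gain from each deviation separately, while existence at a lower discount factor calls for one bound covering many deviations. We obtain it by a gliding hump argument of the kind used to prove the Banach–Steinhaus and Nikodym boundedness theorems, running different deviations on disjoint events. The idea that atomless uncertainty can replace convexity is familiar from Dvoretzky, Wald and Wolfowitz (1951). Here the uncertainty arrives only after some decisions have been taken, and it may affect payoffs. We handle this with the order structure of the one-good model, using the inequality behind the monotonicity theorem of Mitra and Nyarko (see also Topkis, 1978).

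Section 2 describes the model. Section 3 deals with the existence of the threshold and Section 4 with its value. The proofs are in Section 5, and three auxiliary lemmas are in Section 6.

## 2. The Model

### a) The Environment

The shock $r_t$ at date $t\ge1$ takes values in a Borel subset $\Omega_t$ of a complete separable metric space. An *environment* is a probability $P$ on $\Omega=\prod_{t\ge1}\Omega_t$. The partial history $h_t=(r_1,\dots,r_t)$ generates the sigma field $F_t$. We condition on whatever is known at date 0, so $h_0$ is the empty history and $F_0$ is trivial. A partial history is identified with the event that it occurs.

The environment is *diffuse* if every sequence $(r_1,r_2,\dots)$ has an initial segment of probability zero. This holds whenever some $r_t$ has an atomless distribution. It fails when all the $\Omega_t$ are finite.

### b) The Technology and Feasible Processes

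The production functions $f_t:\mathbb R_+\times\Omega\to\mathbb R_+$, $t\ge0$, satisfy

**(T)** $f_t(x,\omega)$ is continuous and nondecreasing in $x$, and $F_{t+1}$-measurable in $\omega$.

We suppress $\omega$ from now on. Fix an initial stock $y\ge0$. An adapted input process $x=\{x_t\}$ determines output and consumption by

$$y_0(x)=y,\qquad y_{t+1}(x)=f_t(x_t),\qquad c_t(x)=y_t(x)-x_t .$$

It is *feasible* if $0\le x_t\le y_t(x)$ for all $t$. The *pure accumulation process* $k$ is given by $k_0=y$ and $k_{t+1}=f_t(k_t)$. Every feasible process has $y_t(x)\le k_t$. Inequalities between processes, and the operations $\wedge$ (minimum) and $\vee$ (maximum), are taken date by date and state by state.

### c) Preferences, Optimal Processes and Good Processes

The utility functions $u_t:\mathbb R_+\times\Omega\to[-\infty,\infty)$ satisfy

**(U.1)** $u_t(c,\omega)$ is $F_t$-measurable in $\omega$. As a function of $c$ it is concave, nondecreasing, continuous into $[-\infty,\infty)$, and finite for $c>0$.

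Write $v_t(x)=E\,u_t(c_t(x))$, and call a feasible process *admissible* if every $v_t(x)$ is finite. We assume

**(U.2)** $E\,[u_t(k_t)^+]<\infty$ for each $t$, and an admissible process exists.

It follows that each $u_t(k_t)$ is integrable. An *economy* is a triple $(y,\{f_t\},\{u_t\})$ satisfying (T), (U.1) and (U.2). Only where stated do we add

**(U.3)** $u_t(0)$ is integrable for each $t$.

Under (U.3) all feasible processes are admissible. The economies of Mitra and Nyarko satisfy all of these assumptions, including (U.3).

For a discount factor $\delta\in(0,\infty)$ put $U_N^\delta(x)=\sum_{t=0}^N\delta^tv_t(x)$. An admissible process $z$ is *$\delta$-optimal* if

$$\limsup_{N\to\infty}\,[U_N^\delta(x)-U_N^\delta(z)]\le0\quad\text{for every admissible }x .$$

Adapting a term of Gale (1967), we call $z$ *$\delta$-good* if

$$\sup_N\,[U_N^\delta(x)-U_N^\delta(z)]<\infty\quad\text{for every admissible }x ,$$

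where the bound may depend on $x$. An optimal process is good.

We say that $\delta^*\in[0,\infty]$ is a *critical discount factor* if a $\delta$-optimal process exists for every $\delta<\delta^*$ and for no $\delta>\delta^*$.

In this notation the hypothesis of Mitra and Nyarko reads as follows.

**Condition E at $\delta$:** Some admissible $x$ satisfies $\sum_t\delta^t[E\,u_t(k_t)-v_t(x)]<\infty$.

Their theorem, that this condition implies existence, remains true in our slightly wider setting (see the remark after Lemma A.2).

## 3. The Existence of a Critical Discount Factor

**Theorem 3.1 (Threshold):**
Suppose that the environment is diffuse, or that all the production functions are concave in the input. Then the economy has a critical discount factor $\delta^*$. More precisely:

(a) If $\delta<\delta^*$, there is a $\delta$-optimal process $x^*$ such that, for every admissible $x$, the series $\sum_t\delta^t[v_t(x)-v_t(x^*)]$ either converges absolutely to a nonpositive number or diverges to $-\infty$.

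(b) If $\delta>\delta^*$, there is no $\delta$-optimal process. Under (U.3) there is not even a $\delta$-good process.

**Theorem 3.2 (Failure of the Threshold):**
Suppose that the environment is not diffuse, and let $0<a<b<\infty$. There is an economy with $u_t(c)=c$, and with $f_t$ depending only on the input and $r_{t+1}$, that has a $\delta$-optimal process if and only if $\delta\le a$ or $\delta\ge b$.

Together these give a characterization.

**Corollary 3.1:**
Every economy over a given environment has a critical discount factor if and only if the environment is diffuse.

**Remarks:**

(i) By part (a), below the threshold the problem becomes the maximization of an ordinary series once suitable constants are subtracted from the utilities. Thus, under the hypotheses of Theorem 3.1, the device of Ramsey (1928) works whenever an optimum exists, except possibly at $\delta^*$.

(ii) At $\delta^*$ either outcome is possible. The deterministic economy with $f_t(x)=\sqrt x$ and $u_t(c)=2\sqrt c$ has $\delta^*=1$ by Corollary 4.1 below, and it has an undiscounted optimum (Gale, 1967). The cake-eating economy discussed by Mitra and Nyarko also has $\delta^*=1$, and has none.

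(iii) If the $\Omega_t$ are finite, the economy in Theorem 3.2 meets all the standing assumptions of Mitra and Nyarko, including continuity in the shock.

(iv) That economy is a tree whose timber grows faster than its annual fruit. A very impatient planner faces a convergent problem. A very patient one never fells the tree, since the fruit has infinite value. In between, the planner wants to fell it, but always later. If a continuous shock is added, the tree can be felled at sparse dates $t_j$ on events of probability $2^{-j}$, and this plan gains unboundedly on never felling it.

For convex models the number of goods does not matter. In the next theorem $X$ is an abstract set of programs, and optimal and good programs are defined from the functions $v_t$ as above.

**Theorem 3.3 (Convex Models with Many Goods):**
Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let each $v_t:X\to\mathbb R$ be concave, upper semicontinuous and bounded, with a bound that may depend on $t$. Then there is $\delta^*\in[0,\infty]$ such that a $\delta$-optimal program exists for $\delta<\delta^*$ and no $\delta$-good program exists for $\delta>\delta^*$.

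With the product topology, this covers deterministic multi-sector models with changing closed convex technologies, bounded attainable sets at each date and continuous concave utilities.

## 4. The Value of the Critical Discount Factor

In this section the environment is arbitrary. We suppose that $k_t>0$, that $u_t$ is differentiable on $(0,\infty)$ with $u_t'>0$, and that

$$m_t=k_tu_t'(k_t)\quad\text{has a finite mean }M_t .$$

We make three assumptions, with constants that do not depend on the date or the state.

**(R.1)** For some $\gamma\ge0$, $\;u_t'(\theta c)\le\theta^{-\gamma}u_t'(c)$ whenever $0<\theta\le1$ and $0<c\le k_t$.

**(R.2)** For some $\beta\in(0,1]$, $\nu>0$ and $\Lambda<\infty$,

$$\theta+\beta\theta(1-\theta)\;\le\;\frac{f_t(\theta k_t)}{f_t(k_t)}\;\le\;\Lambda\theta^{\nu}\qquad(0\le\theta\le1).$$

**(R.3)** $\displaystyle\lim_{H\to\infty}\ \sup_{t\ge1}\ \frac{E\,[m_t\mathbf 1\{m_t>Hm_{t-1}\}]}{M_t}=0 .$

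Assumption (R.1) bounds relative risk aversion. The lower bound in (R.2) says that the average product at positive inputs below $k_t$ exceeds that at $k_t$ by a margin. It confines the graph of $f_t$ but not its curvature, so any number of regions of increasing returns is allowed. Assumption (R.3) holds, in particular, if the ratios $m_t/m_{t-1}$ are uniformly bounded.

**Theorem 4.1 (Formula for the Threshold):**
Under (R.1)–(R.3), the economy has the critical discount factor

$$\delta^*=\Big(\limsup_{t\to\infty}M_t^{1/t}\Big)^{-1}. \tag{4.1}$$

For $\delta<\delta^*$ Condition E holds, and for $\delta>\delta^*$ no process is $\delta$-good. In particular, for $\delta\ne\delta^*$ a $\delta$-optimal process exists if and only if Condition E holds at $\delta$.

No optimization problem has to be solved to evaluate (4.1). We illustrate it with random labor-augmenting progress.

**Corollary 4.1 (Random Technical Progress):**
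Let $y>0$, $f_t(x)=A_{t+1}^{1-\alpha}x^\alpha$ with $0<\alpha<1$, and $u_t=u$ with $u'(c)=c^{-\gamma}$, $\gamma>0$. Let $\log A_t=\xi_1+\dots+\xi_t$, where $\{\xi_t\}$ is adapted.

(a) If the $\xi_t$ are uniformly bounded, then, whatever their joint distribution,
$$1/\delta^*=\limsup_t\,(E A_t^{1-\gamma})^{1/t}.$$

(b) If $\{\xi_t\}$ is stationary Gaussian with mean $\mu$, and its autocovariances at all integer lags are absolutely summable with sum $\sigma^2$, then
$$\delta^*=\exp\{(\gamma-1)\mu-\tfrac12(\gamma-1)^2\sigma^2\}.$$

## 5. Proofs

### Proof of Theorem 3.1

Let $\delta^*$ be the supremum of the discount factors at which an optimal process exists, with $\delta^*=0$ if there are none. Both parts of the theorem follow from this assertion:

($*$) *Suppose that $z$ is $\delta'$-optimal, or that $z$ is $\delta'$-good and (U.3) holds. Then the conclusion of (a) holds at every $\delta<\delta'$.*

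We first prove ($*$) for a diffuse environment. Put $\lambda=\delta/\delta'<1$. For admissible $x$ define the cumulative gain over $z$, and its mean, by

$$g_t(x)=\sum_{s=0}^t(\delta')^s[u_s(c_s(x))-u_s(c_s(z))],\qquad G_t(x)=E\,g_t(x).$$

Since $z$ is good,

$$\sup_tG_t(x)<\infty\quad\text{for each admissible }x. \tag{5.1}$$

Let $K$ be the set of admissible $x$ with $\sum_t\lambda^t|G_t(x)|<\infty$. It contains $z$.

**Claim 1:** There is an admissible $p\ge z$ with the following property. For each $x\in K$ there is $x'\in K$ with $x'\le p$ and $G_t(x')\ge G_t(x)$ for all $t$.

*Proof of Claim 1:* Under (U.3) take $p=k$ and $x'=x$. Otherwise $z$ is $\delta'$-optimal, and we take $p=z$ and $x'=x\wedge z$.

Fix $N$, and let $w$ equal $x\vee z$ up to date $N$ and $z$ afterwards. Since $w_N\ge z_N$, we have $c_t(w)\ge c_t(z)$ for $t>N$. Together with Lemma A.1, this shows that $w$ is admissible and that $G_t(w)\ge G_N(x\vee z)$ for $t>N$. Optimality of $z$ gives $G_N(x\vee z)\le0$. By Lemma A.1,

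$$G_N(x\wedge z)\ge G_N(x)-G_N(x\vee z)\ge G_N(x).$$

This holds for every $N$, and with (5.1) it shows that $x\wedge z\in K$. Claim 1 is proved.

Let $K_p=\{x\in K:x\le p\}$, and define the nonnegative integrable random variables

$$D_n=\sum_{s<n}(\delta')^s[u_s(k_s)-u_s(c_s(p))].$$

**Claim 2:** Consider a finite or infinite sequence of disjoint events $B_j\in F_{n_j}$, where $n_j\ge1$, and $n_j\to\infty$ in the infinite case. Let $x^j\le p$ be admissible. Define $w_t=x_t^j$ on $B_j$ if $t\ge n_j$, and $w_t=p_t$ otherwise. Then $w$ is admissible, and

$$g_t(w)\ge g_t(x^j)-D_{n_j}\quad\text{on }B_j,\text{ for }t\ge n_j. \tag{5.2}$$

Outside $\bigcup_{n_j\le t}B_j$ we have $g_t(w)=g_t(p)$.

*Proof of Claim 2:* The process $w$ is adapted. On $B_j$ its consumption is that of $p$ before date $n_j$ and that of $x^j$ after it. At date $n_j$ its consumption is $y_{n_j}(p)-x^j_{n_j}\ge c_{n_j}(x^j)$. Hence $w$ is feasible. It is admissible because only finitely many switches occur by any given date. On $B_j$ it can fall behind $x^j$ only at dates before $n_j$, and by at most $D_{n_j}$ in total. Claim 2 is proved.

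**Claim 3:** If $x\in K_p$ and $B\in F_n$ for some $n\ge1$, then $\sum_t\lambda^t\,|E[\mathbf 1_Bg_t(x)]|<\infty$.

*Proof of Claim 3:* In Claim 2, switch at date $n$ to $x$ on $B$ and to $z$ on $B^c$. The resulting process satisfies

$$G_t(w)\ge E[\mathbf 1_Bg_t(x)]-ED_n\qquad(t\ge n).$$

By (5.1), $E[\mathbf 1_Bg_t(x)]$ is bounded above in $t$. So, likewise, is $E[\mathbf 1_{B^c}g_t(x)]$. The two add up to $G_t(x)$. Hence, for some constant $L$,

$$G_t(x)-L\le E[\mathbf 1_Bg_t(x)]\le L\quad\text{for all }t.$$

Claim 3 follows.

For an event $B$ define

$$R_t(B)=\sup_{x\in K_p}E[\mathbf 1_Bg_t(x)].$$

This is nonnegative because $z\in K_p$, and finite by (U.2). Call $B$ *heavy* if $\sum_t\lambda^tR_t(B)=\infty$. A heavy event has positive probability. Since $R_t$ is subadditive over disjoint events, every finite partition of a heavy event has a heavy member.

**Claim 4:** If $\Omega$ is heavy, there are $n\ge1$ and a heavy $C_1\in F_n$ such that every heavy $C\in F_n$ with $C\subset C_1$ contains heavy events in $F_n$ of arbitrarily small probability.

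*Proof of Claim 4:* The empty history is heavy. If every heavy partial history had a heavy one-period continuation, we would obtain an infinite history all of whose initial segments have positive probability. Diffuseness excludes this. So some partial history $h_{n-1}$ is heavy and has no heavy continuation $h_n$. Let $C_1$ be the event that $h_{n-1}$ occurs.

Take $C$ as in the claim, and let $\varepsilon>0$. We can partition $C$ into finitely many events in $F_n$, each of which is either a single history $h_n$ or has probability below $\varepsilon$. To do so, remove finitely many atoms so that the remaining atoms have total probability below $\varepsilon$, and subdivide the atomless part. One member of this partition is heavy, and it cannot be a single history. Claim 4 is proved.

**Claim 5:** $\Omega$ is not heavy.

*Proof of Claim 5:* Suppose it is, and take $n$ and $C_1$ from Claim 4. Put $B_0=\Omega\setminus C_1$, $x^0=z$ and $n_0=t_0=n$.

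We proceed by induction on $j\ge1$. Suppose that we have a partition $B_0,\dots,B_{j-1},C_j$ of $\Omega$ into events in $F_n$, with $C_j$ heavy, together with $x^i\in K_p$ and dates $n_i\le t_i$ for $i<j$. Put $n_j=t_{j-1}+1$ and

$$S_t^j=\sum_{i<j}E[\mathbf 1_{B_i}g_t(x^i)]-\sum_{i\le j}ED_{n_i}.$$

By Claim 3, $\sum_t\lambda^t|S_t^j|<\infty$. Since $C_j$ is heavy, $R_t(C_j)>j+1+|S_t^j|$ for infinitely many $t$. We may therefore choose $t_j\ge n_j$ and $x^j\in K_p$ with

$$S^j_{t_j}+E[\mathbf 1_{C_j}g_{t_j}(x^j)]>j+1. \tag{5.3}$$

By Claim 4 and integrability, there is a heavy $C_{j+1}\subset C_j$ in $F_n$ with

$$E\big[\mathbf 1_{C_{j+1}}\,|g_{t_j}(x^j)-g_{t_j}(p)|\big]<1. \tag{5.4}$$

Put $B_j=C_j\setminus C_{j+1}$. This completes the induction.

Let $w$ be the process given by Claim 2 for the whole sequence $(B_j,n_j,x^j)_{j\ge0}$. At date $t_j$ it has switched on $B_0,\dots,B_j$, and it is still following $p$ on $C_{j+1}$. By (5.2)–(5.4),

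$$G_{t_j}(w)\ge S^j_{t_j}+E[\mathbf 1_{B_j}g_{t_j}(x^j)]+E[\mathbf 1_{C_{j+1}}g_{t_j}(p)]>j$$

for every $j\ge1$. This contradicts (5.1) and proves Claim 5.

By Claims 1 and 5,

$$G_t(x)\le R_t(\Omega)\ \text{ for all }x\in K,\qquad\sum_t\lambda^tR_t(\Omega)<\infty .$$

By (5.1), the sum $J(x)=\sum_t\lambda^tG_t(x)$ is finite on $K$ and equals $-\infty$ at all other admissible processes. Lemma A.2 therefore gives a maximizer $x^*\in K$ of $J$. By Lemma A.3, for every admissible $x$,

$$\sum_t\delta^t[v_t(x)-v_t(x^*)]=(1-\lambda)[J(x)-J(x^*)]\le0,$$

with absolute convergence when $x\in K$. This proves ($*$) for diffuse environments.

Now let the environment be arbitrary and the $f_t$ concave. Append to $r_1$ an independent uniform variable $\zeta\in[0,1]$ that affects neither production nor utility. The enlarged environment is diffuse.

If $x$ is admissible in the enlarged economy, put $\bar x_t=\int_0^1x_t\,d\zeta$. Jensen's inequality, applied first to production and then to utility, gives

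$$c_t(\bar x)\ge\int_0^1c_t(x)\,d\zeta\ge0,\qquad v_t(\bar x)\ge v_t(x).$$

So $\bar x$ is admissible in the original economy and is at least as good at every date. It follows that $z$ remains optimal, or good, after the enlargement. The case already proved gives a process $x^*$ satisfying (a) in the enlarged economy. Its optimality forces $v_t(\overline{x^*})=v_t(x^*)$ for all $t$. Hence $\overline{x^*}$ satisfies (a) in the original economy. Q.E.D.

### Proof of Theorem 3.2

We begin with a deterministic economy. Put

$$s_t=\frac{a^{-t}}{(t+1)^2},\qquad l_t=b^{-t},\qquad\eta_t=\frac{s_t}{(t+2)!}.$$

Then $0<\eta_t<s_t$, and $\sum_t\delta^t\eta_t<\infty$ for every $\delta$. Let the production function $\phi_t$ equal $0$ on $[0,s_t-\eta_t]$, equal $s_{t+1}+l_{t+1}$ on $[s_t,\infty)$, and be affine in between. Let $y=s_0+l_0$ and $u_t(c)=c$. Then $k_t=s_t+l_t$.

Say that a process *stops* if $x_n\le s_n-\eta_n$ for some $n$. Its consumption is then zero after date $n$. A process that does not stop has $c_t\le l_t+\eta_t$ for all $t$.

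If $\delta\le a$, then $\sum_t\delta^tk_t<\infty$. Condition E holds, and an optimum exists.

If $a<\delta<b$, every process has finite total discounted utility, so an optimal process would maximize this total. But investing $s_t$ before date $n$ and nothing from then on yields at least $\delta^ns_n$, which tends to infinity. There is no optimum.

If $\delta\ge b$, let $J(x)=\sum_t\delta^t[c_t(x)-l_t-\eta_t]$. For a process that stops, $J=-\infty$. For a process that does not stop, every term is nonpositive. For the process $x_t=s_t$, $J$ is finite. By Lemma A.2, $J$ has a maximizer $x^*$. It is optimal, because $U^\delta_N(x)-U^\delta_N(x^*)\to J(x)-J(x^*)$.

Now take an environment that is not diffuse. There is a sequence $(r_t^*)$ whose initial segments have probabilities $\pi_t>0$, with $\pi_0=1$. Define

$$f_t(x,r_{t+1})=\mathbf 1\{r_{t+1}=r_{t+1}^*\}\;\phi_t(\pi_tx)/\pi_{t+1}.$$

Once the shocks leave the sequence $(r_t^*)$, output is zero forever. Along that sequence, multiply date $t$ quantities by $\pi_t$. This gives a one-to-one correspondence with the feasible processes of the deterministic economy, and it preserves every $v_t$. The two economies therefore have optima at the same discount factors. Q.E.D.

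### Proof of Theorem 3.3

It suffices to show that a $\delta$-optimal program exists whenever some $z$ is $\delta'$-good and $\delta<\delta'$. Put $\lambda=\delta/\delta'$ and $G_t=U_t^{\delta'}-U_t^{\delta'}(z)$. Define $K$ as before, and let $R_t=\sup_KG_t\ge0$.

Suppose that $\sum_t\lambda^tR_t=\infty$. We choose $\varepsilon_j$, $t_j$ and $x^j\in K$ inductively for $j\ge1$. First take $0<\varepsilon_j\le2^{-j}$ with $\varepsilon_j\sup_X|G_{t_i}|\le2^{-j}$ for all $i<j$. Then, as in (5.3), take $t_j$ and $x^j$ with

$$\sum_{i\le j}\varepsilon_iG_{t_j}(x^i)>j+1 .$$

By concavity, the program $z+\sum_{i\le l}\varepsilon_i(x^i-z)$ satisfies $G_{t_j}\ge j$ for all $j\le l$. So the closed sets $\{G_{t_j}\ge j\}$ have the finite intersection property, and hence a common point. This contradicts the goodness of $z$.

Thus $\sum_t\lambda^tR_t<\infty$, and $J=\sum_t\lambda^tG_t$ has a finite supremum $V$. Consider the closed sets

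$$\Big\{x\in X:\ \sum_{t\le N}\lambda^tG_t(x)+\sum_{t>N}\lambda^tR_t\ge V-\frac1N\Big\},\qquad N\ge1 .$$

Any finite number of them contain every $x\in K$ with $J(x)$ close enough to $V$. So they have a common point $x^*$. Letting $N\to\infty$ gives $J(x^*)=V$, and $x^*$ is $\delta$-optimal by Lemma A.3. Q.E.D.

### Proof of Theorem 4.1

Let $\delta^*$ be defined by (4.1). Write $\psi(\theta)=\theta+\beta\theta(1-\theta)$ and $\kappa=\beta/4$. By concavity and (R.1),

$$u_t(k_t)-u_t(\theta k_t)\le k_tu_t'(\theta k_t)\le\theta^{-\gamma}m_t\qquad(0<\theta\le1). \tag{5.5}$$

Let $\{\theta_t\}$ be a non-random sequence in $(0,1)$ with $\theta_{t+1}<\psi(\theta_t)$. By (R.2), the process $\{\theta_tk_t\}$ consumes at each date at least a positive non-random fraction of $k_t$. By (5.5) it is admissible. In particular $x^\circ=k/2$ is admissible, with $c_t(x^\circ)\ge\kappa k_t$, and

$$E\,u_t(k_t)-v_t(x^\circ)\le\kappa^{-\gamma}M_t. \tag{5.6}$$

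So for $\delta<\delta^*$ Condition E holds and an optimum exists.

Now let $\delta>\delta^*$. Replacing $u_t$ by $\delta^tu_t$ preserves (R.1)–(R.3). We may therefore assume that

$$\delta=1,\qquad\limsup_tM_t^{1/t}>1. \tag{5.7}$$

Put $T_N=\sum_{t\le N}M_t$, so that $T_N\to\infty$. Suppose that $z$ is good, and write $c_t=c_t(z)$. We shall show that $z$ must hold a substantial stock, and that running this stock down at sparse dates yields unbounded gains.

Choose $\varepsilon\in(0,1/4]$ with $\Lambda(2\varepsilon)^\nu\le\kappa/2$. Let

$$Z_t=\{z_t>2\varepsilon k_t\},\qquad W_t=E[m_t\mathbf 1_{Z_t}].$$

**Claim 1:** There is $\rho>0$ such that $W_N\ge\rho T_N$ for infinitely many $N$.

*Proof of Claim 1:* Let $t\ge1$. Outside $Z_{t-1}$, (R.2) gives $c_t\le\kappa k_t/2$, and so $u_t(c_t(x^\circ))-u_t(c_t)\ge\kappa m_t/2$. On $Z_{t-1}$ the same difference is at least $-\kappa^{-\gamma}m_t$, by (5.5). With $\Gamma=\kappa/2+\kappa^{-\gamma}$ we obtain

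$$v_t(x^\circ)-v_t(z)\ge\tfrac\kappa2M_t-\Gamma\,E[m_t\mathbf 1_{Z_{t-1}}].$$

By (R.3) there is $H>0$ such that $E[m_t\mathbf 1_{Z_{t-1}}]\le HW_{t-1}+\kappa M_t/(4\Gamma)$ for all $t\ge1$. Hence

$$v_t(x^\circ)-v_t(z)\ge\tfrac\kappa4M_t-\Gamma HW_{t-1}.$$

Sum this over $1\le t\le N$ and put $Y_N=\sum_{t<N}W_t$. Since $z$ is good and $T_N\to\infty$, we get $Y_N\ge\kappa T_N/(8\Gamma H)$ for large $N$.

If $W_N/T_N\to0$, then $Y_{N+1}/Y_N\to1$, and therefore $\limsup_NT_N^{1/N}\le1$. This contradicts (5.7) and proves Claim 1.

For $0<\eta\le1/2$ define a reduced consumption level, and the resulting loss, by

$$c_t^\eta=\max\{c_t-\eta k_t,\ \min(c_t,\beta\eta k_t/2)\},\qquad\ell_t(\eta)=u_t(c_t)-u_t(c_t^\eta)\ge0 .$$

**Claim 2:** There is a constant $L$ such that $\sum_{i\ge1}\sum_{t\le N}E\,\ell_t(2^{-i})\le LT_N$ for all $N$.

*Proof of Claim 2:* Let $q_t=c_tu_t'(c_t)$, with $q_t=0$ when $c_t=0$. If $c_t\le\beta\eta k_t/2$, then $\ell_t(\eta)=0$. Otherwise

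$$c_t^\eta=\max\{c_t-\eta k_t,\ \beta\eta k_t/2\}\ge\kappa c_t,$$

as one sees by treating $c_t\ge2\eta k_t$ and $c_t<2\eta k_t$ separately. In that case, by (R.1),

$$\ell_t(\eta)\le\eta k_tu_t'(\kappa c_t)\le\kappa^{-\gamma}\eta k_tu_t'(c_t).$$

The numbers $2^{-i}k_t$ that are below $2c_t/\beta$ add up to at most $4c_t/\beta=c_t/\kappa$. Therefore

$$\sum_{i\ge1}\ell_t(2^{-i})\le\kappa^{-\gamma-1}q_t. \tag{5.8}$$

If $0<c_t\le k_t/2$, then $u_t(k_t)-u_t(c_t)\ge c_tu_t'(2c_t)\ge2^{-\gamma}q_t$. If $c_t>k_t/2$, then $q_t\le k_tu_t'(k_t/2)\le2^\gamma m_t$. So in all cases

$$q_t\le2^\gamma[u_t(k_t)-u_t(c_t)+m_t].$$

Using (5.6),

$$\sum_{t\le N}Eq_t\le2^\gamma\big[(\kappa^{-\gamma}+1)T_N+U_N^1(x^\circ)-U_N^1(z)\big].$$

The last difference is bounded above because $z$ is good, and $T_N\ge M_0>0$. With (5.8), this proves Claim 2.

Choose an integer $I$ with $L/I\le\varepsilon\rho/2$. By Claim 2, for each $N$ some $i\le I$ satisfies $\sum_{t\le N}E\ell_t(2^{-i})\le\varepsilon\rho T_N/2$. One value of $i$ must serve for infinitely many of the dates in Claim 1. Thus there are a fixed $\eta=2^{-i}$ and an infinite set $\mathcal N$ of positive dates such that

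$$\varepsilon W_N-\sum_{t\le N}E\,\ell_t(\eta)\ge\tfrac12\varepsilon\rho\,T_N\qquad(N\in\mathcal N). \tag{5.9}$$

Given dates $N_1<N_2<\cdots$ in $\mathcal N$, put $\theta_0=1-\eta$ and $\theta_{N_j}=\varepsilon$. At all other dates put

$$\theta_t=\min\{1-\eta,\ \tfrac12[\theta_{t-1}+\psi(\theta_{t-1})]\}.$$

Then $\theta_t<\psi(\theta_{t-1})$ for all $t\ge1$. After a fall to $\varepsilon$, the sequence rises by at least $\beta\varepsilon\eta/2$ per period until it reaches $1-\eta$. So it returns to $1-\eta$ within a fixed number $\tau$ of periods, and we require $N_{j+1}>N_j+\tau$. By Lemma A.1 the process

$$w_t=z_t\wedge\theta_tk_t$$

is admissible.

**Claim 3:** If $\theta_{t-1}=\theta_t=1-\eta$, then $v_t(w)-v_t(z)\ge-E\ell_t(\eta)$. If $t=N_j$, then $v_t(w)-v_t(z)\ge\varepsilon W_t-E\ell_t(\eta)$.

*Proof of Claim 3:* In both cases $\theta_{t-1}=1-\eta$. By (R.2),

$$y_t(w)\ge\min\{y_t(z),\ (1-\eta+\beta\eta/2)k_t\}.$$

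Let $\hat c_t=y_t(w)-\min\{z_t,(1-\eta)k_t\}$. The last display gives $\hat c_t\ge\min(c_t,\beta\eta k_t/2)$. Since $y_t(z)\le k_t$, it also gives $\hat c_t\ge c_t-\eta k_t$. Hence $\hat c_t\ge c_t^\eta$.

In the first case $c_t(w)=\hat c_t$, and the assertion follows. In the second case, since $1-\eta\ge2\varepsilon$, we have $c_t(w)\ge\hat c_t+\varepsilon k_t\mathbf 1_{Z_t}$. Marginal utility is at least $u_t'(k_t)$ on $(0,k_t]$, so

$$u_t(c_t(w))\ge u_t(c_t^\eta)+\varepsilon m_t\mathbf 1_{Z_t}.$$

Taking expectations proves Claim 3.

Take any $N_1\in\mathcal N$. Once $N_1,\dots,N_{j-1}$ are chosen, $w$ is determined up to date $n=N_{j-1}+\tau$, and so is the finite number $b_j=U_n^1(w)-U_n^1(z)$. By Claim 3 and (5.9),

$$U_{N_j}^1(w)-U_{N_j}^1(z)\ge b_j+\tfrac12\varepsilon\rho\,T_{N_j}.$$

Choose $N_j\in\mathcal N$ so large that the right-hand side exceeds $j$. The resulting process $w$ contradicts the goodness of $z$.

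So no process is good for $\delta>\delta^*$. Condition E then fails too, since it implies existence. Q.E.D.

### Proof of Corollary 4.1

Assumption (R.1) is immediate. Since

$$\theta^{\alpha-1}\ge1-(1-\alpha)\log\theta\ge1+(1-\alpha)(1-\theta),$$

(R.2) holds with $\beta=1-\alpha$, $\nu=\alpha$ and $\Lambda=1$. We have $m_t=k_t^{1-\gamma}$, and

$$\log k_t=\alpha^t\log y+\sum_{s=1}^t(1-\alpha^{t-s+1})\xi_s, \tag{5.10}$$

$$\log\frac{k_t}{k_{t-1}}=(\alpha^t-\alpha^{t-1})\log y+(1-\alpha)\sum_{s=1}^t\alpha^{t-s}\xi_s. \tag{5.11}$$

In both cases $\log k_t$ and all powers of $k_t$ are integrable, so (U.2) holds and $M_t<\infty$.

In case (a), both $\log(k_t/A_t)$ and $\log(k_t/k_{t-1})$ are uniformly bounded. This gives (R.3) and the stated formula.

In case (b), the variables (5.10) and (5.11) are jointly Gaussian. The coefficients of the $\xi_s$ lie in $[0,1]$ in (5.10). In (5.11) they are nonnegative with sum at most one. By absolute summability, the mean of (5.11), its variance and its covariance with (5.10) are therefore bounded in $t$. Under the probability $m_t\,dP/M_t$, the variable $\log(m_t/m_{t-1})$ is Gaussian with unchanged variance, and its mean is shifted by its covariance with $\log m_t$. These distributions are tight, which gives (R.3).

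Finally, (5.10) has mean $\mu t+O(1)$ and variance $\sigma^2t+o(t)$. Hence

$$t^{-1}\log M_t\to(1-\gamma)\mu+\tfrac12(1-\gamma)^2\sigma^2 ,$$

and (4.1) gives the result. Q.E.D.

## 6. Appendix

The first lemma is the inequality used by Mitra and Nyarko (1991) in the proof of their Theorem 3.2.

**Lemma A.1:** If $x$ and $x'$ are admissible, so are $x\wedge x'$ and $x\vee x'$, and

$$v_t(x\wedge x')+v_t(x\vee x')\ge v_t(x)+v_t(x')\quad\text{for all }t.$$

*Proof:* By (T), $y_t(x\wedge x')=y_t(x)\wedge y_t(x')$, and similarly for $\vee$. So the two new consumption levels have the same sum as the two old ones. In a state where $y_t(x)\le y_t(x')$,

$$c_t(x)\le c_t(x\wedge x')=\max\{y_t(x)-x_t,\ y_t(x)-x_t'\}\le\max\{c_t(x),c_t(x')\}.$$

The other case is symmetric. Hence both new consumption levels lie between the old ones. This gives feasibility and admissibility, and the inequality follows from the concavity of $u_t$. Q.E.D.

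The next lemma uses a maximizing sequence with summable errors, as in the usual proof of the Hahn decomposition theorem.

**Lemma A.2 (Attainment):** Let $a_t(x)=\alpha_t+\sum_{s\le t}\alpha_{ts}v_s(x)$, with real constants satisfying $\alpha_{ts}\ge0$ and $\alpha_{tt}>0$. Suppose that

(i) $J(x)=\sum_ta_t(x)$ exists in $[-\infty,\infty)$ for every admissible $x$, and is finite for some $x$;

(ii) there are $e_t\ge0$ with $\sum_te_t<\infty$ such that $a_t(x)\le e_t$ for all $t$ whenever $J(x)$ is finite.

Then $J$ attains its supremum over the admissible processes.

*Proof:* The supremum $V$ is finite. We first establish a closure property. Suppose that admissible processes $x^j$ converge to $x$ at every date and state, and that $\liminf_jJ(x^j)\ge V'>-\infty$. By continuity, $x$ is feasible. Fatou's lemma, with the upper bound $u_s(k_s)$, gives $v_s(x)\ge\limsup_jv_s(x^j)$. Hence $a_t(x)\ge\limsup_ja_t(x^j)$, where terms with zero coefficient are omitted. Fatou's lemma for series, with the upper bound $e_t$, gives

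$$\sum_t\limsup_ja_t(x^j)\ge V'.$$

So every $a_t(x)$ is finite, $x$ is admissible, and $J(x)\ge V'$.

By Lemma A.1, $J(x\wedge x')\ge J(x)+J(x')-V$. Choose $x^j$ with $J(x^j)\ge V-2^{-j}$. By induction,

$$J(x^j\wedge\dots\wedge x^l)\ge V-2^{1-j}\qquad(l\ge j).$$

By the closure property, $\inf_{i\ge j}x^i$ is admissible and satisfies the same bound. These processes increase to $x^*=\liminf_jx^j$. A second use of the closure property gives $J(x^*)=V$. Q.E.D.

**Remark:** Taking $a_t(x)=\delta^t[v_t(x)-Eu_t(k_t)]$ and $e_t=0$ shows that Condition E at $\delta$ implies the existence of a $\delta$-optimal process.

**Lemma A.3 (Summation by Parts):** Let the partial sums $G_t=d_0+\dots+d_t$ be bounded above, and let $0<\lambda<1$. If $\sum_t\lambda^t|G_t|<\infty$, then $\sum_t\lambda^td_t$ converges absolutely to $(1-\lambda)\sum_t\lambda^tG_t$. Otherwise both $\sum_t\lambda^td_t$ and $\sum_t\lambda^tG_t$ diverge to $-\infty$.

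*Proof:* We have

$$\sum_{t\le N}\lambda^td_t=(1-\lambda)\sum_{t<N}\lambda^tG_t+\lambda^NG_N .$$

In the first case $\lambda^NG_N\to0$, and absolute convergence follows from $|d_t|\le|G_t|+|G_{t-1}|$. In the second case $\sum_t\lambda^tG_t^+<\infty$ and $\sum_t\lambda^tG_t^-=\infty$, while $\lambda^NG_N$ is bounded above. Q.E.D.

## References

Brock, W. A., and Gale, D. (1969): "Optimal Growth Under Factor Augmenting Progress." *Journal of Economic Theory* 1: 229–243.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951): "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games." *Annals of Mathematical Statistics* 22: 1–21.

Gale, D. (1967): "On Optimal Development in a Multi-Sector Economy." *Review of Economic Studies* 34: 1–18.

Koopmans, T. C. (1965): "On the Concept of Optimal Economic Growth." *Pontificiae Academiae Scientiarum Scripta Varia* 28: 225–300.

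Koopmans, T. C. (1967): "Objectives, Constraints, and Outcomes in Optimal Growth Models." *Econometrica* 35: 1–15.

Mirrlees, J. A. (1967): "Optimum Growth When Technology Is Changing." *Review of Economic Studies* 34: 95–124.

Mitra, T. (1979): "On Optimal Economic Growth with Variable Discount Rates: Existence and Stability Results." *International Economic Review* 20: 133–145.

Mitra, T., and Nyarko, Y. (1991): "On the Existence of Optimal Processes in Non-Stationary Environments." *Journal of Economics* 53: 245–270.

Mitra, T., and Ray, D. (1984): "Dynamic Optimization on a Non-Convex Feasible Set: Some General Results for Non-Smooth Technologies." *Journal of Economics* 44: 151–175.

Mitra, T., and Zilcha, I. (1981): "On Optimal Economic Growth with Changing Technology and Tastes: Characterization and Stability Results." *International Economic Review* 22: 221–238.

Nishimura, K., Rudnicki, R., and Stachurski, J. (2006): "Stochastic Optimal Growth with Nonconvexities." *Journal of Mathematical Economics* 42: 74–96.

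Ramsey, F. P. (1928): "A Mathematical Theory of Saving." *Economic Journal* 38: 543–559.

Stachurski, J., and Zhang, J. (2021): "Dynamic Programming with State-Dependent Discounting." *Journal of Economic Theory* 192: 105190.

Topkis, D. M. (1978): "Minimizing a Submodular Function on a Lattice." *Operations Research* 26: 305–321.
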